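\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in,a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tF}{\widetilde F}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PO}{\mathcal{P}_\Omega}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{\L ojasiewicz Exponents for Incoherent Matrix Completion of Fixed Rank: Sharp Sampling Thresholds below the Recovery Limit}
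\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many samples matrix completion needs in order to satisfy the \L ojasiewicz inequality. Jiang, Ma, So and Zhang proved this inequality with exponent $1/2$ under sampling conditions that guarantee exact recovery. Let $M$ be a $\mu$-incoherent $m\times n$ matrix of rank $r$, where $\mu,r$ are fixed and $n\le m=O(n)$. Reveal its entries independently with probability $p=c\mu r\log n/(m+n)$, for a constant $c>0$. We prove that, with high probability, the least-squares objective satisfies the inequality at $M$ with exponent $1-1/(2\lfloor 1/c\rfloor+2)$ and instance-dependent constants. For $r\ge4$, one block diagonal matrix shows that this exponent is optimal for every $c$. The worst-case exponent then takes the values $1/2,3/4,5/6,\dots$ and jumps at $c=1,1/2,1/3,\dots$. For square matrices, exponent $1/2$ thus survives down to half of the rate at which worst-case recovery becomes impossible. The main tool is a new estimate for systems of bilinear equations on trees.
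\end{abstract}

\section{Introduction}

The \L ojasiewicz inequality gives convergence rates for nonconvex problems even when the minimizers are not isolated. Jiang, Ma, So and Zhang \cite{JMSZ} used it to prove local linear convergence of their vector transport-free SVRG method, and they verified it for matrix completion. In that problem one observes the entries in a set $\Omega$ of a rank-$r$ matrix $M=U\Sigma V^\T\in\R^{m\times n}$, where $U^\T U=mI_r$, $V^\T V=nI_r$ and $\Sigma$ is positive diagonal. Following \cite{KMO}, put
\begin{equation}\label{eq:F}
F(W,Z)=\min_{S\in\R^{r\times r}}\frac12\|\PO(M-WSZ^\T)\|_{\mathsf F}^2,\qquad W^\T W=mI_r,\quad Z^\T Z=nI_r .
\end{equation}
This is a function of a point $\bu=(W,Z)$ in a product of two Grassmann manifolds. The objective $\tF$ of \cite{JMSZ,KMO} adds to $F$ a nonnegative penalty. The penalty vanishes when all rows of $W$ and $Z$ have squared norm at most $3\mu r$, where $\mu$ is the incoherence of $M$. Theorem 3.12 of \cite{JMSZ} shows that, with high probability,
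\begin{equation}\label{eq:Loj}
\tF(\bu)^{\theta}\le\alpha\|\grad\tF(\bu)\|_{\mathsf F}\qquad\text{whenever }\dist(\bu,\bu^*)\le\delta,
\end{equation}
with $\theta=1/2$ and $\bu^*=(U,V)$.

That theorem assumes enough samples to recover $M$. However, \eqref{eq:Loj} does not require the solution to be unique, so the lower bounds for recovery do not apply to it. We ask how far the sampling rate can be lowered before exponent $1/2$ fails, and which exponent takes its place.

\subsection{Related works}

Let $p$ be the sampling rate and $p_0=\mu r\log n/n$, with $n\le m$. The known results fall into two groups.

The first group concerns rates above $p_0$. The proof in \cite{JMSZ} rests on a gradient estimate of Keshavan, Montanari and Oh \cite{KMO}. For square matrices it needs $p\ge C\kappa^2p_0$, where $\kappa$ is the condition number of $M$. Cand\`es and Recht \cite{CR} showed that $\PO$ is injective on the tangent space at $M$ once $p\ge Cp_0$. This makes the Hessian positive definite and also gives $\theta=1/2$. Recovery at the optimal order $p_0$ was recently obtained in \cite{Hariri,Yan}. None of these arguments can go below $p_0$. As observed by Cand\`es and Tao \cite{CT}, for $p\le(1-\varepsilon)p_0$ a block diagonal matrix is likely to have a row with no sample in its block. Then $\bu^*$ is not even an isolated minimizer.

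The second group concerns \L ojasiewicz exponents themselves. They have been computed for quadratic problems with orthogonality constraints \cite{LWS}, for matrix factorization and sensing \cite{JO}, and for deep factorization \cite{ERA}. Calculus rules are given in \cite{LP,RB,JO}. If $M$ is generic, as in the rigidity approach to completion \cite{SC,KTT}, the sampling map has constant rank near $M$, and these rules give $\theta=1/2$ for every $\Omega$. Incoherent matrices need not be generic, and the block matrices of clustering problems are not. For them, the only bounds we know below $p_0$ are those for arbitrary polynomials, such as \cite{DK}, which are exponentially close to $1$. Table \ref{tab} compares these results with ours.

\begin{table}[ht]
\centering\small
\caption{Exponent at $\bu^*$ for square incoherent matrices, with $\mu$ and $r$ fixed}\label{tab}
\medskip
\begin{tabular}{llll}
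\toprule
source & $p/p_0$ & exponent & matching example\\
\midrule
\cite{JMSZ,KMO} & $\ge C\kappa^2$ & $1/2$ & ---\\
from \cite{CR} & $\ge C$ & $1/2$ & ---\\
from \cite{DK} & arbitrary & $1-e^{-O(n)}$ & ---\\
this paper & constant $>\frac12$ & $1/2$ & fails at $\frac12$ if $\mu r>1$\\[2pt]
this paper & constant in $\big(\frac1{2J},\frac1{2J-2}\big]$, $J\ge2$ & $1-\frac1{2J}$ & attained if $r\ge4$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients of our proofs have precedents. The spectral gap of the sampling graph was used in \cite{KMO,BJ}. Our count of poorly sampled clusters is modelled on the count of isolated trees in a random graph \cite{ER}. The hard matrix is of the type used in \cite{CT}, and passing a small quantity along a chain of equations is a familiar way to degrade error bounds \cite{Sturm}. Inner-product equations on forests were studied from the algebraic side in \cite{CW}.

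\subsection{Our contributions}

Write $p=c\mu r\log n/(m+n)$ and $J=\lfloor1/c\rfloor+1$. We keep $c,\mu,r$ fixed and $m/n$ bounded, and we sample the entries independently.
(i) For each $\mu$-incoherent $M$, whatever its condition number, \eqref{eq:Loj} holds with high probability for $\theta=1-1/(2J)$ (Theorem \ref{thm:upper}). So the exponent is bounded away from $1$ for every $c>0$. It equals $1/2$ for $c>1$, and the rate at $c=1$ is smaller than $p_0$ by the factor $1+m/n$.
(ii) For $r\ge4$ and every $c$, a block diagonal matrix attains this exponent with high probability. The first threshold $c=1$ is sharp whenever $\mu r>1$ (Theorem \ref{thm:lower}). Both statements assume that the block sizes are integers.
(iii) The same exponents hold for the fixed-rank and factorized formulations. For $c\le1$ and $r\ge4$, the example forces a worst-case local rate $K^{-J/(J-1)}$ on methods with sufficient decrease (Section \ref{sec:ext}).

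Our results concern the exponent at $\bu^*$. The constants $\alpha$ and $\delta$ may depend on $M$ and $\Omega$, as in Assumption 3.10 of \cite{JMSZ}. Unlike Theorem 3.12 there, we do not estimate them.

\subsection{Organization}

Section \ref{sec:pre} fixes the model. Section \ref{sec:upper} proves the inequality, and Section \ref{sec:lower} constructs the matching example. Section \ref{sec:ext} treats other formulations and convergence rates, and Section \ref{sec:con} concludes. Two lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

All our results use the following model.

\begin{assumption}\label{ass}
The numbers $r\ge1$, $\mu\ge1$, $\Lambda\ge1$ and $c>0$ are fixed, and $n\le m\le\Lambda n$. Every row of $U$ and of $V$ has squared norm at most $\mu r$. Each entry belongs to $\Omega$ independently with probability
\[
p=c\,\frac{\mu r\log n}{m+n}.
\]
\end{assumption}

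\emph{With high probability} means with probability $1-o(1)$ as $n\to\infty$, uniformly in $m$ and $M$. We always take $n$ large, and we set
\[
J=\lfloor1/c\rfloor+1,\qquad k=\lceil(1+\Lambda)J\rceil .
\]
Note that $c(J-1)\le1<cJ$. By Assumption \ref{ass} the penalty vanishes near $\bu^*$, so $\tF=F$ there. In statements about a neighborhood of a point, the constants in $O(\cdot)$ may depend on $M$ and $\Omega$.

\begin{definition}
Let $f\ge0$ be analytic near a point $x^*$ of a Riemannian manifold, with $f(x^*)=0$. We say that $f$ admits the exponent $\theta\in[1/2,1)$ at $x^*$ if $f^\theta=O(\|\grad f\|)$ near $x^*$.
\end{definition}

This property does not depend on the metric or on the chart. It is classical that it implies the error bound
\begin{equation}\label{eq:EB}
\dist(x,f^{-1}(0))=O\big(f(x)^{1-\theta}\big)\quad\text{near }x^*;
\end{equation}
see \cite[Fact 2.5]{JO}. We also use the curve selection lemma \cite[Proposition 8.1.13]{BCR}: if $0$ is in the closure of a semialgebraic set, then some analytic curve starts at $0$ and lies in that set for all small positive times.

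We view $\Omega$ as the edge set of a bipartite graph whose vertices are the rows and the columns. Its $m\times n$ adjacency matrix is $A$, and $a\sim b$ means that $a$ and $b$ are adjacent. The letters $i$ and $j$ denote a row and a column. Let $z_a\in\R^r$ be the row of $U$ or $V$ that belongs to the vertex $a$, and put
\[
H_a=\sum_{b\sim a}z_bz_b^\T,\qquad \omega_i=\frac n{m+n},\qquad\omega_j=\frac m{m+n}.
\]
Then $\E H_a=c\,\omega_a\mu r\log n\cdot I_r$ and $\omega_a\ge1/(1+\Lambda)$.

For a power or Laurent series in $\tau$, the order $\ord$ is the least exponent with a nonzero coefficient, and $\ord0=\infty$. The order of a vector is the least order of its entries.

\section{A \L ojasiewicz inequality for every $c>0$}\label{sec:upper}

We first show that the samples control all directions except a few, and that these few sit on small trees in the graph. We then analyze the equations on those trees.

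\subsection{Deficient rows and columns}

Given $\sigma>0$, let $q_a$ be the number of eigenvalues of $H_a$ that are at most $3\sigma$. We call $a$ \emph{deficient} if $q_a\ge1$, and we write $\cD$ for the set of deficient vertices. A \emph{cluster} is a connected component of the subgraph induced by $\cD$. The next lemma is proved in Appendix \ref{app:graph}.

\begin{lemma}\label{lem:graph}
There is $\eta=\eta(r,\mu,\Lambda,c)>0$ such that, for $\sigma=\eta\log n$, the following hold with high probability.
\begin{enumerate}
\item[(i)] $\|A-p\one\one^\T\|_2=O(\sqrt{\log n})$ and $|\cD|=o(n)$.
\item[(ii)] Every vertex has at most $k$ neighbors in $\cD$.
\item[(iii)] Every cluster $C$ is a tree with at most $k$ vertices, and $\sum_{a\in C}\omega_aq_a<J$.
\end{enumerate}
\end{lemma}

From now on we work on this event.

\subsection{Splitting the variables}

Attach a vector $w_a\in\R^r$ to each vertex, and define a matrix $X(w)$ of rank at most $r$ by $X(w)_{ij}=(z_i+\Sigma^{-1}w_i)^\T\Sigma(z_j+\Sigma^{-1}w_j)$. The observed entries of $X(w)-M$ form the vector $\Phi(w)\in\R^\Omega$ with
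\begin{equation}\label{eq:Phi}
\Phi_{ij}(w)=\langle w_i,z_j\rangle+\langle z_i,w_j\rangle+w_i^\T\Sigma^{-1}w_j .
\end{equation}
Put $H_a'=\sum_{b\sim a,\,b\notin\cD}z_bz_b^\T$. Let $\cX_a$ be the span of the eigenvectors of $H_a'$ with eigenvalue at most $2\sigma$. Since $\|H_a-H_a'\|_2\le k\mu r\le\sigma$, we have $\dim\cX_a\le q_a$. In particular $\cX_a=\{0\}$ for $a\notin\cD$. Define the orthogonal subspaces
\[
\cX=\{x: x_a\in\cX_a\ \forall a\},\qquad
\cY=\Big\{y: y_a\perp\cX_a\ \forall a,\ \ \sum_iy_iz_i^\T=0\Big\}.
\]
For $w=x+y\in\cX\oplus\cY$, set
\[
f(w)=\tfrac12\|\Phi(w)\|^2,\qquad g(x)=\Phi(x),\qquad (By)_{ij}=\langle y_i,z_j\rangle+\langle z_i,y_j\rangle .
\]
Let $P$ be the orthogonal projector of $\R^\Omega$ onto $B\cY$.

\begin{lemma}\label{lem:split}
The map $X$ restricted to $\cX\oplus\cY$ is an analytic chart of the rank-$r$ matrices near $M$. Moreover, with $\zeta=2k\mu r/\sigma=o(1)$,
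\begin{align}
\|By\|^2&\ge\sigma\|y\|^2&&\forall y\in\cY,\label{eq:stiff}\\
\|Pg(x)\|^2&\le\zeta\|g(x)\|^2&&\forall x\in\cX,\label{eq:angle}\\
\|y\|+\|g(x)\|&=O(\|\Phi(x+y)\|)&&\text{near }0.\label{eq:control}
\end{align}
\end{lemma}

\begin{proof}
The kernel of the differential of $X$ at $0$ consists of the vectors with $w_i=Qz_i$ and $w_j=-Q^\T z_j$, where $Q\in\R^{r\times r}$. If such a vector equals $x+y\in\cX\oplus\cY$, then
\[
0=\sum_iy_iz_i^\T=mQ-\sum_{i\in\cD}x_iz_i^\T .
\]
The last sum has norm at most $\mu r|\cD|\|Q\|_2$, so $Q=0$. As $\dim(\cX\oplus\cY)\ge r(m+n-r)$, the first claim follows from the inverse function theorem.

Expanding the square and using $\sum_iy_iz_i^\T=0$ gives
\[
\|By\|^2=\sum_ay_a^\T H_ay_a+2\sum_{i,j}(A_{ij}-p)\langle y_iz_i^\T,z_jy_j^\T\rangle
\ge\big(2\sigma-\mu r\|A-p\one\one^\T\|_2\big)\|y\|^2 .
\]
This proves \eqref{eq:stiff}.

Next, $\langle By,g(x)\rangle=\sum_a\langle y_a,\sum_{b\sim a}g_{ab}z_b\rangle$, where $g_{ab}=g_{ba}$ is the entry of $g(x)$ on the edge $ab$. If $b\notin\cD$, then $g_{ab}=\langle x_a,z_b\rangle$. These neighbors contribute $H_a'x_a\in\cX_a$ to the inner sum, and this vector is orthogonal to $y_a$. At most $k$ neighbors remain for each $a$. The Cauchy--Schwarz inequality therefore gives $|\langle By,g(x)\rangle|\le\sqrt{2k\mu r}\,\|y\|\|g(x)\|$. With \eqref{eq:stiff} this proves \eqref{eq:angle}.

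Finally, $\Phi(x+y)=g(x)+By+O(\|w\|\|y\|)$. By \eqref{eq:stiff} and \eqref{eq:angle} we have $\|y\|+\|g(x)\|=O(\|g(x)+By\|)$, and \eqref{eq:control} follows.
\end{proof}

We now relate $f$ to $\tF$.

\begin{lemma}\label{lem:transfer}
There is an analytic change of coordinates $w\leftrightarrow(\bu,S')$, with $S'\in\R^{r\times r}$ and $0\leftrightarrow(\bu^*,0)$, such that
\begin{equation}\label{eq:transfer}
f(w)=\tF(\bu)+\tfrac12\|S'\|_{\mathsf F}^2 .
\end{equation}
Hence $f$ at $0$ and $\tF$ at $\bu^*$ admit the same exponents.
\end{lemma}

\begin{proof}
Choose representatives $(W,Z)$ that depend analytically on $\bu$ and equal $(U,V)$ at $\bu^*$. Then $(\bu,S)\mapsto WSZ^\T$ is another chart near $M$. We have
\begin{align*}
\|\PO(USV^\T)\|_{\mathsf F}^2&=pmn\|S\|_{\mathsf F}^2+\sum_{i,j}(A_{ij}-p)\langle z_iz_i^\T,Sz_jz_j^\T S^\T\rangle\\
&\ge\big(pmn-O(n\sqrt{\log n})\big)\|S\|_{\mathsf F}^2 ,
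\end{align*}
and $pmn$ has order $n\log n$. So for $\bu$ near $\bu^*$, the quadratic in \eqref{eq:F} has a positive definite Hessian $\mathcal H(\bu)$ and a unique minimizer $S(\bu)$, both analytic in $\bu$. Take $S'=\mathcal H(\bu)^{1/2}(S-S(\bu))$ to obtain \eqref{eq:transfer}.

An exponent of $f$ passes to $\tF$ on setting $S'=0$. Conversely, $f^\theta\le\tF^\theta+\|S'\|_{\mathsf F}$ near $0$ for $\theta\in[1/2,1)$, so an exponent of $\tF$ passes to $f$.
\end{proof}

\subsection{Bilinear equations on trees}

The following deterministic lemma is the core of the paper. We prove it in Appendix \ref{app:tree}.

\begin{lemma}\label{lem:tree}
Let a finite tree carry a variable $x_a\in\R^{d_a}$, $d_a\ge0$, at each vertex. Let each edge $e=ab$ carry a real polynomial $g_e(x_a,x_b)$ that is affine in each of its two arguments. Let $d$ be the sum of the $d_a$ over one side of the bipartition. Suppose that vectors $x(\tau)$, $\lambda(\tau)$ of real power series and integers $1\le L\le N$ satisfy
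\begin{equation}\label{eq:hyp}
\ord g(x)\ge N,\qquad\ord\big(\mathrm Dg(x)^\T\lambda\big)\ge L,\qquad L>d\,(N-L).
\end{equation}
Let $\beta_e$ be the coefficient of $\tau^N$ in $\lambda_eg_e(x)$. Then every edge belongs to a set $E_0$ of edges with $\sum_{e\in E_0}\beta_e=0$.
\end{lemma}

To see its meaning, take $N=\ord g(x)$ and $\lambda=\tau^{-N}g(x)$. The numbers $\beta_e$ are then squares, and they are not all zero. So \eqref{eq:hyp} must fail, which says that the gradient of $\|g\|^2$ has order at most $2N-N/(d+1)$ along the curve. Only one side of the tree enters this bound. That feature is what makes our exponent exact.

\subsection{The exponent}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, with high probability $\tF$ admits the exponent $1-\frac1{2J}$ at $\bu^*$, where $J=\lfloor1/c\rfloor+1$. In particular, it admits the exponent $1/2$ if $c>1$.
\end{theorem}

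\begin{proof}
By Lemma \ref{lem:transfer} it suffices to treat $f$. We suppose that $f$ does not admit this exponent and reach a contradiction in three steps.

First, we pass to a curve. The origin lies in the closure of the semialgebraic set
\[
\{(w,s): s>0,\ f(w)>0,\ \|\nabla f(w)\|^{2J}\le sf(w)^{2J-1}\}.
\]
Curve selection gives an analytic curve $w(\tau)=x(\tau)+y(\tau)$ with $w(0)=0$ such that
\[
1\le N:=\ord\Phi(w)<\infty,\qquad\ord\nabla f(w)>2N-N/J .
\]
Put $\lambda=\tau^{-N}\Phi(w)$ and $L=\min\{N,\ord\nabla f(w)-N\}$. Then $L>N-N/J$, so
\begin{equation}\label{eq:L}
1\le L\le N,\qquad L>(J-1)(N-L).
\end{equation}
By \eqref{eq:control}, both $y$ and $g(x)$ have order at least $N$. Let $\bar y$ and $\bar g$ be their coefficients of $\tau^N$. The derivative of $\Phi$ with respect to $x$ is $\mathrm Dg(x)+O(\|y\|)$, and hence
\begin{equation}\label{eq:DgL}
\ord\big(\mathrm Dg(x)^\T\lambda\big)\ge L .
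\end{equation}
Also $\lambda(0)=\bar g+B\bar y$. The coefficient of $\tau^N$ in $\nabla_yf$ vanishes, which says that $\lambda(0)\perp B\cY$. Therefore
\[
\lambda(0)=\bar g-\hat g,\qquad\text{where }\hat g=P\bar g .
\]
Since $\lambda(0)\ne0$, we have $\bar g\ne0$. By \eqref{eq:angle}, $\|\hat g\|^2\le\zeta\|\bar g\|^2$.

Second, we pass to one tree. For a cluster $C$, let a subscript $C$ denote restriction to the edges with an endpoint in $C$. These edge sets are disjoint for different clusters, and $g$ vanishes on all other edges. So some cluster satisfies
\begin{equation}\label{eq:cluster}
\bar g_C\ne0,\qquad\|\hat g_C\|^2\le\zeta\|\bar g_C\|^2 .
\end{equation}
Fix $a\in C$. The entries of $g$ on the edges from $a$ to nondeficient vertices are linear forms in $x_a$. After a constant orthogonal change of these coordinates, at most $r$ of the forms are nonzero. Apply the same change to $\lambda$, $\bar g$ and $\hat g$, and discard the coordinates whose form is zero. Represent each remaining form by an edge from $a$ to a new leaf of dimension $0$.

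Doing this for all $a\in C$ gives a tree as in Lemma \ref{lem:tree}. It has at most $k(r+1)$ edges, and $d_a=\dim\cX_a\le q_a$ for $a\in C$. Its equations are the only ones that involve the variables of $C$, so it inherits \eqref{eq:DgL}. Since $\omega_i+\omega_j=1$, Lemma \ref{lem:graph}(iii) shows that one side has total dimension $d\le J-1$. By \eqref{eq:L}, the hypotheses \eqref{eq:hyp} hold.

Finally, we apply Lemma \ref{lem:tree} to an edge $e_0$ on which $|\bar g_e|$ is largest. We have $\beta_e=(\bar g_e-\hat g_e)\bar g_e\ge(\bar g_e^2-\hat g_e^2)/2$. By \eqref{eq:cluster}, every set $E_0\ni e_0$ satisfies
\[
\sum_{e\in E_0}\beta_e\ge\frac12\Big(\frac1{k(r+1)}-\zeta\Big)\|\bar g_C\|^2>0 .
\]
This contradicts the lemma.
\end{proof}

\section{A matching example}\label{sec:lower}

In this section $c\le1$, $\mu r>1$, and $m/(\mu r)$ and $n/(\mu r)$ are integers. Let $e_1,\dots,e_r$ be the standard basis of $\R^r$. For each $t$, let $m/(\mu r)$ rows of $U$ and $n/(\mu r)$ rows of $V$ equal $\sqrt{\mu r}\,e_t$. Let all other rows be zero, and take $\Sigma=I_r$. The resulting matrix $M_{\mathrm{blk}}$ consists of $r$ equal constant diagonal blocks, padded with zeros. It is $\mu$-incoherent and has condition number one. We call $z_a/\sqrt{\mu r}$ the \emph{type} of $a$.

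A vertex with no neighbor of type $e_t$ can move freely in the direction $e_t$. We look for a path of nearly free vertices whose equations multiply their displacements together. Its number of vertices $h$ and its directions $v_l$ are as follows.
\begin{itemize}
\item If $r\ge4$, let $h=J$, and let $v_1,v_2,\dots$ repeat $e_1,e_2,e_3,e_4$ periodically.
\item If $r\le3$, let $h=2$ and $v_1=v_2=e_1$. Let $v_3=v_4=e_2$ if $r\ge2$, and $v_3=v_4=0$ if $r=1$.
\end{itemize}
Put $T_1=\{v_2\}$, $T_h=\{v_h\}$, and $T_l=\{v_l,v_{l+1}\}$ for $1<l<h$. Consider tuples $(a_1,\dots,a_h)$ of distinct vertices in which $a_l$ has type $v_{l+2}$ and is a row exactly when $l$ is odd. We call such a tuple a \emph{chain} if:
\begin{enumerate}
\item[(a)] the edges among its vertices are exactly $a_1a_2,\dots,a_{h-1}a_h$;
\item[(b)] outside the tuple, $a_l$ has no neighbor with type in $T_l$;
\item[(c)] outside the tuple, $a_l$ has more than $k$ neighbors of each type $e_t\notin T_l$.
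\end{enumerate}

\begin{lemma}\label{lem:chain}
With high probability a chain exists.
\end{lemma}

\begin{proof}
For a given tuple, the three conditions are independent, and (c) has probability $1-o(1)$. A vertex $a$ misses a given nonzero type with probability $(1+o(1))n^{-c\omega_a}$, also when $O(1)$ potential neighbors are disregarded. Since $|T_l|$ is the degree of $a_l$ in the path, $\sum_l\omega_{a_l}|T_l|=h-1$. So the tuple is a chain with probability $\pi=(1+o(1))p^{h-1}n^{-c(h-1)}$. There are $\Theta(n^h)$ tuples, and $c(h-1)\le1$. The number $Y$ of chains therefore satisfies
\[
\E Y=\Theta\big(n^{1-c(h-1)}\log^{h-1}n\big)\to\infty .
\]

For a pair of tuples, retain only two requirements: the path edges are present, and the forbidden edges leaving their union are absent. A disjoint pair then has probability at most $(1+o(1))\pi^2$. Now let the second tuple meet the first and have $s\ge0$ new vertices. There are $O(n^s)$ such tuples. Each needs at least $s$ new edges, and each new vertex must miss a type. These pairs contribute at most $O(\E Y)\,(np\,n^{-c/(1+\Lambda)})^s=O(\E Y)$. Hence $\E Y^2\le(1+o(1))(\E Y)^2+O(\E Y)$, and Chebyshev's inequality completes the proof.
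\end{proof}

A chain creates regions near $\bu^*$ on which the objective is very small but cannot reach zero.

\begin{lemma}\label{lem:plateau}
Suppose that a chain exists. There is a constant $C_0$ such that, for every small $\rho>0$, some point $\bu_\rho$ satisfies $\dist(\bu_\rho,\bu^*)\le C_0\rho$ and
\begin{equation}\label{eq:plateau}
\tF(\bu_\rho)\le C_0\rho^{2h},\qquad\tF(\bu)\ge\rho^{2h}/C_0\quad\text{whenever }\dist(\bu,\bu_\rho)\le\rho/C_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $w=x+y$ be near $0$, and let $e_t\notin T_l$. By (c) and Lemma \ref{lem:graph}(ii), $a_l$ has a nondeficient neighbor $b$ of type $e_t$. On that edge $g_{a_lb}=\sqrt{\mu r}\langle x_{a_l},e_t\rangle$. So \eqref{eq:control} gives $\langle w_{a_l},e_t\rangle=O(\|\Phi(w)\|)$. We may thus write
\begin{equation}\label{eq:wl}
w_{a_l}=\sqrt{\mu r}\,(t_lv_l+s_lv_{l+1})+O(\|\Phi(w)\|),
\end{equation}
where $t_1=s_h=0$ and the other $t_l,s_l$ are the coordinates of $w_{a_l}/\sqrt{\mu r}$ along $T_l$. If we omit the error terms, \eqref{eq:Phi} on the path becomes
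\begin{equation}\label{eq:edge}
\Phi_{a_la_{l+1}}=\mu r\,(s_{l+1}+s_lt_{l+1}),\qquad 1\le l<h .
\end{equation}
Hence $s_{l+1}=-s_lt_{l+1}+O(\|\Phi(w)\|)$. Since $s_h=0$, we conclude that
\begin{equation}\label{eq:product}
|s_1t_2t_3\cdots t_h|=O(\|\Phi(w)\|).
\end{equation}

Define $w_\rho$ by \eqref{eq:wl} without the error term, with $t_l=\rho$ for $l>1$ and $s_l=-(-\rho)^l$ for $l<h$. Let $w_\rho$ vanish off the chain. For $v\in T_l$, condition (b) gives $v^\T H_{a_l}v\le2\mu r$, so all chain vertices are deficient. Then (b) also gives $T_l\subset\ker H'_{a_l}$, so $w_\rho\in\cX$. By (a), (b) and \eqref{eq:edge}, $\Phi(w_\rho)$ vanishes except on the last edge of the path, where its absolute value is $\mu r\rho^h$.

Let $(\bu_\rho,S_\rho')$ correspond to $w_\rho$ in Lemma \ref{lem:transfer}. Then $\dist(\bu_\rho,\bu^*)=O(\rho)$. By \eqref{eq:transfer}, $\tF(\bu_\rho)=O(\rho^{2h})$ and $S'_\rho=O(\rho^h)$. Let $\dist(\bu,\bu_\rho)\le\rho/C_0$, and let $w$ correspond to $(\bu,0)$. As $h\ge2$, we have $\|w-w_\rho\|\le\rho/2$ for $C_0$ large and $\rho$ small. Each factor in \eqref{eq:product} is then at least $\rho/2$. Since $\tF(\bu)=f(w)$, the lower bound in \eqref{eq:plateau} follows after enlarging $C_0$.
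\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold with $c\le1$ and $\mu r>1$, and let $m/(\mu r)$ and $n/(\mu r)$ be integers. For $M=M_{\mathrm{blk}}$, the following hold with high probability.
\begin{enumerate}
\item[(i)] $\tF$ admits no exponent below $3/4$ at $\bu^*$.
\item[(ii)] If $r\ge4$, the least exponent that $\tF$ admits at $\bu^*$ is exactly $1-\frac1{2J}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tF$ admit $\theta$. Apply \eqref{eq:EB} at the points $\bu_\rho$ given by Lemmas \ref{lem:chain} and \ref{lem:plateau}. This yields $\rho=O(\rho^{2h(1-\theta)})$ as $\rho\to0$, so $\theta\ge1-1/(2h)$. Part (i) follows from $h\ge2$. Part (ii) follows from $h=J$ and Theorem \ref{thm:upper}.
\end{proof}

\begin{remark}
Take the $n\times n$ matrix with four equal constant diagonal blocks, so that $r=4$ and $\mu=1$. Let $p=\gamma\log n/n$. Recovery fails for $\gamma<4$, yet the exponent stays $1/2$ for all $\gamma>2$. It is $3/4$ for $1<\gamma\le2$, it is $5/6$ for $2/3<\gamma\le1$, and so on.
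\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Other formulations}

\begin{corollary}
Theorems \ref{thm:upper} and \ref{thm:lower} also hold for $\frac12\|\PO(X-M)\|_{\mathsf F}^2$ on the manifold of rank-$r$ matrices, at $M$. They hold as well for $\frac12\|\PO(WZ^\T-M)\|_{\mathsf F}^2$ on $\R^{m\times r}\times\R^{n\times r}$, at every factorization of $M$.
\end{corollary}

\begin{proof}
The first function is $f$, by Lemma \ref{lem:split}. Near a factorization of $M$, the map $(W,Z)\mapsto WZ^\T$ is a submersion onto the rank-$r$ matrices. In suitable coordinates, the second function is therefore $f$ with extra variables on which it does not depend.
\end{proof}

\subsection{Local convergence rates}

Consider a possibly randomized method with iterates $\bu^l$. Suppose that there is $\Gamma>0$ such that, for every starting point near $\bu^*$,
\begin{equation}\label{eq:method}
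\E\sum_{l\ge0}\dist(\bu^{l+1},\bu^l)^2\le\Gamma\,\tF(\bu^0).
\end{equation}
Here the expectation is over the randomness of the method. Summing a sufficient decrease inequality gives this condition. For example, it holds for gradient descent with any retraction and bounded Armijo steps.

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:lower}(ii), the following holds with high probability. For every method satisfying \eqref{eq:method}, there are $c_0>0$ and starting points $\bu_K^0\to\bu^*$ such that, for all large $K$, the run from $\bu^0_K$ satisfies
\[
\E\,\tF(\bu^K)\ge c_0\tF(\bu_K^0)\ge c_0^2K^{-J/(J-1)} .
\]
\end{corollary}

\begin{proof}
Define $\rho$ by $2K\Gamma C_0^3\rho^{2J-2}=1$, and start at $\bu_\rho$. By the Cauchy--Schwarz inequality and \eqref{eq:method},
\[
\E\dist(\bu^K,\bu_\rho)^2\le K\Gamma C_0\rho^{2J}=\tfrac12(\rho/C_0)^2 .
\]
So $\dist(\bu^K,\bu_\rho)\le\rho/C_0$ with probability at least $1/2$. Both inequalities now follow from \eqref{eq:plateau}.
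\end{proof}

Thus no fixed number of iterations contracts $\tF$ by an arbitrarily prescribed factor throughout a neighborhood of $\bu^*$, and a uniform linear rate as in \cite[Theorem 3.11]{JMSZ} is impossible. The starting point depends on $K$, so an individual run may still converge linearly.

The power of $K$ is the right one. For gradient descent with a small constant step, sufficient decrease and Theorem \ref{thm:upper} give $\tF(\bu^{l+1})\le\tF(\bu^l)-c_1\tF(\bu^l)^{2-1/J}$ with $c_1>0$, as long as the iterates stay near $\bu^*$. This recursion yields $\tF(\bu^K)=O(K^{-J/(J-1)})$.

\section{Conclusions}\label{sec:con}

We determined the worst-case \L ojasiewicz exponent of incoherent matrix completion at the true matrix, for fixed rank $r\ge4$ and all sampling rates $p=c\mu r\log n/(m+n)$. The exponent $1/2$ of \cite{JMSZ} extends to all $c>1$ and no further. Below this threshold the exponent is $1-1/(2\lfloor1/c\rfloor+2)$. For $r\le3$ the upper bound still holds, and the first threshold is sharp if $\mu r>1$, but we have not determined the later steps. Growing rank and stationary points far from the true matrix also remain open.

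\appendix

\section{Proof of Lemma \ref{lem:graph}}\label{app:graph}

We use \cite[Theorem 5.2]{LR}. It concerns a graph on $n'$ vertices with independent edges of probability at most $\Delta/n'$, where $\Delta\ge c'\log n'$ for a constant $c'>0$. It states that the adjacency matrix is within $O(\sqrt\Delta)$ of its mean in spectral norm, with probability at least $1-1/n'$. This gives the first claim of (i). By Chernoff's bound, we may also assume that all degrees are at most $\log^2n$.

Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)cJ>1$. For $1\le q\le r$, let $\mathcal N_q$ be a $(\log n)^{-2}$-net, in spectral norm, of the rank-$q$ orthogonal projectors of $\R^r$. We can take $|\mathcal N_q|=(\log n)^{O(1)}$. For a set $C$ of at most $k+1$ vertices and $a\in C$, let $\mathcal E(a,q,C)$ be the event that
\[
\sum_{b\sim a,\ b\notin C}\|\Pi z_b\|^2\le4\sigma q\quad\text{for some }\Pi\in\mathcal N_q .
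\]
Under the degree bound, $q_a\ge q$ implies this event. Indeed, the projector onto the $q$ lowest eigenvectors has $\mathrm{tr}(\Pi H_a)\le3\sigma q$, and moving it to the net adds at most $\mu r\le\sigma$.

The numbers $s=\|\Pi z_b\|^2/(\mu r)$ lie in $[0,1]$, where $1-e^{-ts}\ge(1-e^{-t})s$ for every $t>0$. The exponential Markov inequality therefore gives
\begin{align}
\mathbb P\big(\mathcal E(a,q,C)\big)&\le|\mathcal N_q|\exp\Big(\frac{4t\sigma q}{\mu r}-(1-e^{-t})\big(c\omega_aq\log n-p(k+1)\big)\Big)\nonumber\\
&\le n^{-(1-\varepsilon)c\omega_aq},\label{eq:tail}
\end{align}
if we first choose $t$ large and then $\eta$ small. Taking $C=\{a\}$ and $q=1$ shows that $|\cD|=o(n)$ with high probability.

For fixed $C$, the events of different $a\in C$ are independent of each other and of the edges inside $C$. The expected number of subtrees with at most $k+1$ vertices is $n(\log n)^{O(1)}$. For each of them there are $O(1)$ possible vectors $(q_a)_{a\in C}$. By \eqref{eq:tail}, some such subtree has $\sum_{a\in C}\omega_aq_a\ge J$ with probability at most $n^{1-(1-\varepsilon)cJ}(\log n)^{O(1)}=o(1)$.

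Any $k$ deficient vertices contribute at least $k/(1+\Lambda)\ge J$ to this sum. So no subtree with at most $k+1$ vertices contains $k$ deficient ones. This proves (ii), the bound on the size of clusters, and the inequality in (iii).

Finally, the expected number of cycles of length at most $k$ is $(\log n)^{O(1)}$. By \eqref{eq:tail}, with high probability none of them contains a deficient vertex. So every cluster is a tree. \qed

\section{Proof of Lemma \ref{lem:tree}}\label{app:tree}

Fix an edge $e_0$. If $\beta_{e_0}=0$ we take $E_0=\{e_0\}$, so assume $\beta_{e_0}\ne0$. Call the vertices on the side that defines $d$ \emph{active} and the others \emph{passive}. Write $e_0=a_0b_0$ with $b_0$ passive, and root the tree at $b_0$. Put $R=N-L$. Let $\K$ be the field of real formal Laurent series in $\tau$, and let $\K_\gamma$ be the set of series of order at least $\gamma$. All intervals below are intervals of integers.

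The plan is to absorb $\lambda$ into the vertex variables and then to truncate the active variables at suitable powers of $\tau$. Evaluating one bilinear sum in two ways will give the identity.

\subsection{Homogeneous coordinates}

Replacing each zero $\lambda_e$ by $\tau^N$ changes neither \eqref{eq:hyp} nor the $\beta_e$. Since the graph is a tree, we can then find nonzero $s_a\in\K$ with $s_as_b=\lambda_{ab}$ on every edge. Write $g_{ab}=(1,x_a)^\T Q_{ab}(1,x_b)$ with real matrices $Q_{ab}=Q_{ba}^\T$. For every vertex put
\[
\xi_a=s_a(1,x_a),\qquad\nu_a=\ord s_a=\ord\xi_a,\qquad\pi_a=\sum_{b\sim a}Q_{ab}\xi_b .
\]
Then
\begin{equation}\label{eq:pi}
\langle\xi_a,\pi_a\rangle=\sum_{b\sim a}\lambda_{ab}g_{ab},\qquad\ord\pi_a\ge L-\nu_a .
\end{equation}
To see the inequality, note that the last $d_a$ entries of $s_a\pi_a$ form the block of $\mathrm Dg^\T\lambda$ that belongs to $a$. They have order at least $L$. The identity in \eqref{eq:pi} then gives the same bound for the first entry.

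Also $\beta_{ab}=0$ unless $\nu_a+\nu_b=0$. In particular $\nu_{a_0}+\nu_{b_0}=0$.

\subsection{A sufficient condition}

We introduce an unknown vector $\dot\xi_a\in\K_{\nu_a}^{d_a+1}$ for each active $a$, and an unknown scalar $\psi_b\in\K_0$ for each passive $b$. For active $a$, let $\psi_a\in\K_0$ be the first entry of $\dot\xi_a$ divided by $s_a$. We impose one condition at each vertex:
\begin{align*}
(\mathrm A_a)\qquad&\ord(\dot\xi_a-\psi_a\xi_a)>\nu_a+R;\\
(\mathrm P_b)\qquad&\ord\Big(\sum_{a\sim b}Q_{ba}\dot\xi_a-\psi_b\pi_b\Big)>N-\nu_b,\quad\text{and}\\
&\psi_b(0)-\psi_a(0)\in\{0,1\}\ \text{ for all }a\sim b\text{ with }\nu_a+\nu_b=0 .
\end{align*}
Suppose that all conditions hold, and consider the sum of $\dot\xi_a^\T Q_{ab}\xi_b$ over all edges, with $a$ active. Group it by active vertices. By $(\mathrm A_a)$ and \eqref{eq:pi}, it equals $\sum_{ab}\psi_a\lambda_{ab}g_{ab}$ modulo $\K_{N+1}$. Now group it by passive vertices. By $(\mathrm P_b)$ and \eqref{eq:pi}, it equals $\sum_{ab}\psi_b\lambda_{ab}g_{ab}$ modulo $\K_{N+1}$. Comparing the coefficients of $\tau^N$ gives
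\[
\sum_{ab}\big(\psi_b(0)-\psi_a(0)\big)\beta_{ab}=0 .
\]
Every nonzero $\beta_{ab}$ has weight $0$ or $1$ in this sum. It therefore suffices to satisfy all conditions with $\psi_{b_0}(0)-\psi_{a_0}(0)=1$.

\subsection{Truncations}

A \emph{$\gamma$-projection} is a real-linear map $\Psi:\K\to\K_\gamma$ that is the identity on $\K_\gamma$. Deleting all terms below $\tau^\gamma$ is one example. A $\gamma$-projection never lowers the order. It acts on vectors entrywise and commutes with real matrices. We need three facts.
\begin{enumerate}
\item[(F1)] If $\dot\xi_a=\Psi\xi_a$, then $\psi_a(0)$ is $1$ for $\gamma\le\nu_a$ and $0$ otherwise. Moreover, $(\mathrm A_a)$ holds if $\gamma\notin I_a:=(\nu_a,\nu_a+R]$.
\item[(F2)] Let $\dot\xi_a=\Psi\xi_a$ for all $a\sim b$, and let $\gamma\notin I_b:=(L-\nu_b,N-\nu_b]$. Then $(\mathrm P_b)$ holds with $\psi_b=1$ if $\gamma\le L-\nu_b$, and with $\psi_b=0$ otherwise.
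\item[(F3)] Let $\cL\subset\K$ be a real subspace. A real-linear map $\cL\to\K_\gamma$ that is the identity on $\cL\cap\K_\gamma$ extends to a $\gamma$-projection.
\end{enumerate}
In (F1), for $\gamma\notin I_a$ either $\dot\xi_a=\xi_a$, or both $\dot\xi_a$ and $\psi_a\xi_a$ have order at least $\gamma>\nu_a+R$. In (F2), the sum in $(\mathrm P_b)$ equals $\Psi\pi_b$. By \eqref{eq:pi}, this is either $\pi_b$ or of order greater than $N-\nu_b$. If $\nu_a+\nu_b=0$, then $\gamma\le\nu_a$ implies $\gamma\le L-\nu_b$, so $\psi_a(0)\le\psi_b(0)$. For (F3), extend the map by the identity to $\cL+\K_\gamma$, and then by zero on a complement.

Each of the intervals $I_a$, $I_b$ has $R$ elements. Avoiding all of them would cost $R$ values of $\gamma$ per vertex. We now show that, by changing the projection from branch to branch, the cost drops to $R$ per active dimension.

\subsection{Counting the bad truncations}

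Let $a$ be active. Divide the conditions in the subtree rooted at $a$ into \emph{groups}. One group is $(\mathrm A_a)$ alone. For each child $b$, another group consists of the conditions at $b$ and at its descendants. Different groups share only the unknown $\dot\xi_a$.

Call an integer $\gamma$ \emph{good} for a group if, for every $\gamma$-projection $\Psi$, the group has a solution with $\dot\xi_a=\Psi\xi_a$. Otherwise call it \emph{bad}. Let $Z_a$ be the set of integers that are bad for some group. If $\gamma\notin Z_a$, then all conditions in the subtree can be satisfied at once with $\dot\xi_a=\Psi\xi_a$. Let $d(a)$ be the total dimension of the active vertices in the subtree. We claim that
\begin{equation}\label{eq:claim}
|Z_a|\le R\,d(a).
\end{equation}

We argue by induction from the leaves. Let $Z'$ be the union of the sets $Z_{a'}$ over the grandchildren $a'$ of $a$, so that $|Z'|\le R(d(a)-d_a)$. By (F1), the bad set of the group $(\mathrm A_a)$ lies in $I_a$. The bad set of the group of a child $b$ lies in $I_b\cup Z'$: for any other $\gamma$, use the same $\Psi$ at all children of $b$ and apply (F2). So each bad set is finite and has at most $R$ elements outside $Z'$.

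Let $\cL$ be the real span of the entries of $\xi_a$, and let $\ell_0<\dots<\ell_t$ be the orders of its nonzero elements. Series of distinct orders are linearly independent, so $t\le d_a$. We show that, for any group,
\begin{equation}\label{eq:step}
\gamma\text{ good and }\gamma\notin\{\ell_0,\dots,\ell_{t-1}\}\quad\Longrightarrow\quad\gamma+1\text{ good}.
\end{equation}
Let $\Psi$ be a $(\gamma+1)$-projection. There are two cases.

\emph{Case 1: $\gamma\ne\ell_t$.} Then $\cL\cap\K_\gamma=\cL\cap\K_{\gamma+1}$. By (F3), $\Psi$ agrees on $\cL$ with a $\gamma$-projection. So the group has a solution with $\dot\xi_a=\Psi\xi_a$.

\emph{Case 2: $\gamma=\ell_t$.} Then $\cL\cap\K_\gamma$ is spanned by a single series $\phi$ of order $\gamma$. Take any $\gamma$-projection $\Psi_1$, and put $\chi=1-(\Psi\phi)/(\tau\phi)\in\K_0$. The real-linear map $\tau^{-1}\Psi+\chi\Psi_1$ sends $\cL$ into $\K_\gamma$ and fixes $\phi$. By (F3), it agrees on $\cL$ with a $\gamma$-projection $\Psi_2$. Thus
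\[
\Psi\xi_a=\tau\,\Psi_2\xi_a-\tau\chi\,\Psi_1\xi_a .
\]
Form the same combination of the group's solutions for $\Psi_2$ and $\Psi_1$. The order inequalities are preserved by combinations with coefficients in $\K_0$. Because of the factor $\tau$, every scalar $\psi$ of the combination vanishes at $0$, so the remaining conditions hold too. This proves \eqref{eq:step}.

By \eqref{eq:step}, the bad set of each group is a union of intervals that begin at points $\ell_s+1$ with $s<t$. For each such $s$, select a group whose bad interval beginning at $\ell_s+1$ is longest. The bad sets of the selected groups cover $Z_a$, and there are at most $t$ of them. Hence $|Z_a|\le tR+|Z'|\le R\,d(a)$, which is \eqref{eq:claim}.

\subsection{Conclusion of the proof}

By \eqref{eq:claim} and \eqref{eq:hyp}, the sets $Z_a$ of the children of $b_0$ contain at most $Rd<L$ integers in total. Choose $\gamma\in(\nu_{a_0},\nu_{a_0}+L]$ outside all of them, and fix a $\gamma$-projection $\Psi$. Put $\dot\xi_a=\Psi\xi_a$ for each child $a$ of $b_0$, and extend this to a solution on the subtree of $a$. Since $\gamma\le\nu_{a_0}+L=L-\nu_{b_0}$, fact (F2) gives $(\mathrm P_{b_0})$ with $\psi_{b_0}=1$. Since $\gamma>\nu_{a_0}$, fact (F1) gives $\psi_{a_0}(0)=0$. All conditions hold and $\psi_{b_0}(0)-\psi_{a_0}(0)=1$, as required. \qed

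\end{document}
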